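# The Exact Price of Privacy in Homomorphic Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In homomorphic matrix completion, nodes encrypt their observed entries so that the ciphertext is still rank-deficient, and a server completes the ciphertext. Liu, Li and Wang use a mask that raises the rank slightly. We ask how large the rank must be, over all entrywise encryptions, for the server's view to be differentially private. For $\mu$-incoherent $n\times n$ matrices of rank $r\ge2$, the threshold is $(1-\frac1{\mu r})n$. First, we prove that privacy fails below this rank, even with nonlinear, discontinuous and arbitrarily correlated secret keys. Secondly, we give a scheme that has exact recovery and $(O(\log(1/\delta)),\delta)$-differential privacy above it. For a server that solves the usual completion problem, the critical sampling rate is $1-(\mu r)^{-2}$. Finally, we show that if the ciphertext has rank $\bar r$, then $O(\bar r)$ known columns reveal most other columns up to scale, whatever the key.

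## 1 Introduction

An incoherent low-rank matrix can be recovered from a small random subset of its entries [2]. In a recommendation system each column belongs to a user, and the recovery is delegated to a server. Jointly private algorithms [3, 4] trust this server with the raw data and add noise to its output.

Liu, Li and Wang [1] proposed that the server should complete an encrypted matrix instead. Their ciphertext is $M+KR$, where $K$ is public and has $k$ columns, and node $j$ keeps the column $R_j$ secret. The rank rises from $r$ to $r+k$, and a few more samples give exact recovery. Their privacy definition concerns the outputs returned to other nodes. It leaves open what the framework can hide from the server.

Existing negative results treat additive masks or specific schemes. The closest is by Cohen, D'Oliveira and Sprintson [5]: over a fixed finite field, and for unrestricted inputs, an additive mask of rank $o(n)$ forces $\delta\to1$ in entry-level privacy. Particular combinations of scaling and low-rank masking are attacked in [6, 7]. These results do not exclude a better encryption that exploits the low rank of the plaintext, and they do not locate the rank at which privacy begins.

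In this paper, we locate that rank over the reals, among all entrywise encryptions. With $n_2$ nodes it is
$$\Big(1-\frac1{\mu r}\Big)n_2 .$$
First, we formulate the problem for arbitrary keys and propose a scheme with shared keys. Then, we prove the lower bound and the reconstruction attack. Finally, we show that our scheme meets the lower bound, and that no scheme with independent keys does. Corollary 1 collects the results.

## 2 Homomorphic Matrix Completion with Arbitrary Keys

### 2.1 Notations and Preliminaries

Fix $r\ge2$, $\mu>1$ and $L>0$. Matrices are $n_1\times n_2$ with $n_1\le n_2$, and node $j$ owns the column $M_j$. In asymptotic statements, $n=n_2\to\infty$ and $n_1/n_2\to\alpha\in(0,1]$.

An $r$-dimensional subspace of $\mathbb R^N$ with orthogonal projection $\Pi$ has *coherence* $\frac Nr\max_i\Pi_{ii}$. The plaintext class $\mathcal C$ consists of the rank-$r$ matrices whose row and column spaces have coherence at most $\mu$ and whose columns have norm at most $L$.

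The operator $\mathcal P_\Omega$ keeps the entries in $\Omega$, and $\Omega^\perp$ is its kernel. We write $\Omega\sim\mathbf{Ber}(p)$ for independent sampling at rate $p$. If the columns of $P$ and $Q$ are bases of the left and right kernels of $\overline M$, the tangent space at $\overline M$ is $\overline T=\{X:P^\top XQ=0\}$. *Generic* means outside a proper algebraic subset.

### 2.2 Problem Formulation

Nodes must compute $\mathcal P_\Omega(g(M))$ from $\mathcal P_\Omega(M)$. An encryption $g$ that permits this for every $\Omega$ acts entry by entry, as one sees from singletons $\Omega$.

**Definition 1.** A *key* is an array $g=(g_{ij})$ of injective Borel maps $\mathbb R\to\mathbb R$. The ciphertext $\overline M=g(M)$ has entries $g_{ij}(M_{ij})$. A *scheme* is a random key, measurable jointly in its randomness and its argument, together with a public message and a set $\Omega$. Their joint law does not depend on $M$. The server's *view* is the public message, $\Omega$, and $\mathcal P_\Omega(\overline M)$.

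The keys are *local* if the columns of $g$ are independent given the public message and $\Omega$. The mask of [1] has local keys.

**Definition 2.** Each condition below must hold with probability at least $1-\beta$ for every $M\in\mathcal C$. We call $\beta$ the *failure probability*.

- A scheme *has rank $\bar r$* if $\operatorname{rank}\overline M\le\bar r$ and the server outputs $\overline M$, using any function of its view.
- A scheme is *homomorphic at rate $p$* if, for $\Omega\sim\mathbf{Ber}(p)$, we have $\Omega^\perp\cap\overline T=\{0\}$ and $\overline M$ is the only solution of
$$\mathcal P_\Omega(X)=\mathcal P_\Omega(\overline M),\qquad\operatorname{rank}X\le\operatorname{rank}\overline M.\tag{1}$$

Problem (1) is the server's task in [1], and the tangent condition is the one verified there.

### 2.3 Notion of Privacy

**Definition 3.** A scheme is *$(\epsilon,\delta)$-private* if
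$$\mathbb P_M(\text{view}\in A)\le e^\epsilon\,\mathbb P_{M'}(\text{view}\in A)+\delta$$
for all events $A$ and all $M,M'\in\mathcal C$ that differ in one column.

When $n_2>\mu r$, such neighbors have the same column space. Thus, as in the subspace-aware notion of [1], only a node's coefficients in that space are protected.

## 3 A Homomorphic Scheme with Shared Keys

### 3.1 Our Idea: Revealing Only Random Combinations of Columns

We make the right factor of the mask public and keep the left factor secret. If $RQ=0$, a large mask $KR$ hides everything except $\overline MQ$. Each node also multiplies its column by a secret scalar. When $Q$ has $m$ columns, the server then sees $mr$ coefficients, randomized by $n_2$ scalars. Incoherence will make this sufficient when $m\mu r<n_2$.

The ingredients are classical: scalings and masks [8], masks that cancel in sums [9], and the privacy of Gaussian combinations of well-conditioned data [10].

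### 3.2 Encryption and Decryption

Fix $\gamma$ with $1-\alpha<\gamma<1/(\mu r)$. Put $m=\lfloor\gamma n_2\rfloor$ and $k=n_2-m$.

1. **Public key.** Draw a standard Gaussian $Q\in\mathbb R^{n_2\times m}$. Choose $R\in\mathbb R^{k\times n_2}$ with orthonormal rows and $RQ=0$.
2. **Secret keys.** The nodes share $K\in\mathbb R^{n_1\times k}$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries, and $a\sim\mathcal N(0,I_{n_1})$. Node $j$ draws $b_j\sim\mathcal N(0,1)$. All draws are independent of each other and of $\Omega$.
3. **Encryption.** The nodes upload the observed entries of
$$\overline M=\operatorname{diag}(a)\,M\operatorname{diag}(b)+KR.\tag{2}$$
4. **Decryption.** The server completes $\overline M$ and returns column $j$ to node $j$, which inverts (2).

## 4 Privacy Fails Below the Threshold

**Overview**: Lemma 1 extracts a linear relation between plaintext and ciphertext that holds for every key. Theorem 1 turns it into a test that distinguishes neighbors, and Theorem 2 into a reconstruction. The proofs are in Appx. A.

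### 4.1 A Relation That No Key Can Hide

Let $w_1,\dots,w_{n_2}$ be the rows of a matrix whose columns form a basis of $\ker\overline M$. None of our statements depends on the choice of basis. Let $g'_{ij}(x)$ be the approximate derivative, that is, the derivative along a set of Lebesgue density one at $x$. We set it to zero where it does not exist.

**Lemma 1.** *Fix a key $g$ and a matrix $V$ with nonzero rows $v_j\in\mathbb R^r$. For almost every $U\in\mathbb R^{n_1\times r}$, the following holds for $M=UV^\top$. If row $i$ of $\overline M$ lies in the span of the other rows, there are scalars $d_j$ with*
$$\sum_jd_j\,w_j\otimes v_j=0.\tag{3}$$
*Moreover, $d_j=g'_{ij}(M_{ij})\ne0$ whenever $w_j\ne0$ and $v_j$ is parallel to no other row of $V$. The lemma holds for any number of columns.*

The proof uses the differencing of ridge functions [11], in a form that tolerates errors as in polynomial testing [12]. A related polynomial structure is known for a single entrywise function on rank-constrained positive semidefinite matrices [13].

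### 4.2 Lower Bound on the Ciphertext Rank

**Theorem 1.** *Let $n_1\ge\mu r/(\mu-1)$ and $t=\lfloor n_2/(\mu r)\rfloor+1$. Every $(\epsilon,\delta)$-private scheme of rank $\bar r<n_1$ and failure probability $\beta$ satisfies*
$$\delta\ge1-\frac{\bar r}{n_2-t}-(1+e^\epsilon)\beta.$$
*For local keys, the same bound holds with $n_2$ in place of $n_2-t$.*

**Interpretation**: Take $r=10$, $\mu=2$, and the $400\times480{,}000$ shape of the Netflix data in [1]. Any error-free scheme with a rank-deficient ciphertext has $\delta>0.998$, for every $\epsilon$.

### 4.3 Reconstruction of Typical Plaintexts

Theorem 1 uses worst-case plaintexts. Typical plaintexts leak as well.

**Theorem 2.** *Let $M=UV^\top$, where $(U,V)$ has a density and is independent of the key. Suppose $\operatorname{rank}\overline M\le\bar r<n_1$ almost surely. Let $J$ be a uniformly random set of $h<n_2$ nodes, and let $j$ be a uniformly random node outside $J$. From $\overline M$ and $(M_l)_{l\in J}$, linear algebra yields a subspace $\mathcal L_j$ that contains $M_j$ almost surely and satisfies*
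$$\mathbb P(\dim\mathcal L_j\ge s)\le\frac s{s-1}\cdot\frac{\bar r}{h+1},\qquad2\le s\le r.$$

**Interpretation**: With $s=2$, knowing $20\bar r$ random columns reveals on average 90% of the others up to scale. With $s=r$ and $h=n_2-1$, all but $\frac r{r-1}\bar r$ nodes, on average, are confined to proper subspaces of the column space. The attack uses no knowledge of the scheme.

## 5 Homomorphism and Privacy Hold Above the Threshold

**Overview**: One singular value bound shows both that the ciphertext (2) is generic and that it conceals each node. Genericity gives exact recovery. The proofs are in Appx. B.

### 5.1 Exact Recovery

Put $\varphi(\rho)=(1-\rho)\max(0,1-\rho/\alpha)$. This is the limiting codimension, divided by $n_1n_2$, of the matrices of rank at most $\rho n_2$.

**Theorem 3.** *If $1-p<\varphi(1-\gamma)$, then scheme (2) has rank $k+r$ and is homomorphic at rate $p$, with failure probability $o(1)$. Using the public key, the server finds $\overline M$ in $n^{O(r)}$ arithmetic operations.*

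### 5.2 Differential Privacy

**Theorem 4.** *Let $\tau=\gamma\mu r<1$. For all large $n$ and all $\delta\in[8e^{-\sqrt n},1)$, scheme (2) is $(\epsilon,\delta)$-private with*
$$\epsilon=\frac{2\tau}{(1-\sqrt\tau)^2}\ln\frac4\delta,\qquad\text{provided that }\sigma\ge\frac{4e^\epsilon L\sqrt n}{\delta}.$$

**Interpretation**: For square matrices, any $\epsilon\le1$ can be attained while a constant fraction of the entries is missing. Any fraction below $\big(\epsilon/(8\mu r\ln(4/\delta))\big)^2$ is allowed.

### 5.3 The Exact Price

Call privacy *achievable* under a constraint if, for every $\delta>0$, there is an $\epsilon$ independent of $n$ such that $(\epsilon,\delta)$-private schemes meet the constraint for all large $n$, with failure probability $o(1)$.

**Corollary 1.** *Let $\rho^*=1-1/(\mu r)$ and $p^*=1-\varphi(\rho^*)$. Fix $0<\rho<\alpha$ and $0<p<1$.*

1. *With rank $\rho n_2$, privacy is achievable if $\rho>\rho^*$, and is not if $\rho<\rho^*$.*
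2. *With homomorphism at rate $p$, privacy is achievable if $p>p^*$, and is not if $p<p^*$.*
3. *With local keys, privacy is not achievable for any such $\rho$ or $p$.*

*For square matrices, $p^*=1-(\mu r)^{-2}$. If $\alpha\le\rho^*$, then $p^*=1$.*

## 6 Conclusion and Future Work

Exact completion and privacy against the server are compatible. They require shared secret keys and a ciphertext of almost full rank, and we have determined the critical rank.

Our results assume exact real arithmetic, and our scheme assumes that no node gives $K$ to the server. Two questions remain open. The first is the smallest attainable $\epsilon$ above the threshold. The second is the best sampling rate for decoders tailored to the key. The rank threshold applies to every decoder, but $p^*$ concerns problem (1), and the decoder in Appx. B.3 already works whenever $r(1-p)<\gamma$.

## A Proofs for Section 4

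### A.1 Proof of Lemma 1

Write $\Delta_hf(x)=f(x+h)-f(x)$. A polynomial of negative degree is zero.

**Lemma 2.** *Let $f:\mathbb R\to\mathbb R$ be Borel, $s\ge0$ and $0<\eta<16^{-s}$. Suppose that for all $h_1,\dots,h_s\in[-1,1]$, the function $\Delta_{h_1}\cdots\Delta_{h_s}f$ vanishes on $[-1,1]$ outside a set of measure at most $\eta$. Then $f$ equals a polynomial of degree less than $s$ on $[-4^{-s},4^{-s}]$, outside a set of measure at most $4^s\eta$.*

*Proof.* The case $s=0$ is the hypothesis. For $s\ge1$, put $c=4^{1-s}$ and $\eta'=4^{s-1}\eta<c/16$. By induction, for each $|h|\le1$ there is a polynomial $p_h$ of degree less than $s-1$ that equals $\Delta_hf$ on $[-c,c]$ outside measure $\eta'$. For $|h|,|h'|\le c/2$,
$$p_{h+h'}(x)=p_h(x)+p_{h'}(x+h).\tag{4}$$
Indeed, this holds on $[-c/2,c/2]$ outside measure $3\eta'<c$, and therefore identically.

As $h'\to0$, we have $\Delta_{h'}f\to0$ in measure on $[-c,c]$. So $p_{h'}$ is uniformly $o(1)$ on a subset of $[-c,c]$ of measure at least $c$. Lagrange interpolation at well-separated points of this subset shows that its coefficients tend to zero. By (4), $h\mapsto p_h$ is continuous on $[-c/2,c/2]$.

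By Fubini's theorem, there is $|x_0|\le c/8$ such that
$$f(x_0+h)=f(x_0)+p_h(x_0)$$
for all $|h|\le c/2$ outside measure $4\eta'$. Put $\psi(h)=p_h(x_0)$. By (4), each difference quotient of $\psi$ is a polynomial in $h$ of degree less than $s-1$. These polynomials form a closed space of distributions, so the distributional derivative of $\psi$ is one of them. Hence $\psi$ is a polynomial of degree less than $s$ on $(-c/2,c/2)$. Finally, $x_0+(-c/2,c/2)$ contains $[-c/4,c/4]$. ∎

We now prove Lemma 1.

**Step 1: a density point.** Fix $i$ and all rows of $U$ except $u_i$. Define the $w_j$ from the kernel of the other ciphertext rows. Put
$$S=\Big\{x\in\mathbb R^r:\sum_jg_{ij}(\langle x,v_j\rangle)\,w_j=0\Big\}.$$
Row $i$ lies in the span of the others exactly when $u_i\in S$, and then this kernel is $\ker\overline M$. By the Lebesgue density theorem and Fubini's theorem, we may discard a null set of $U$ and assume that $u_i$ is a density point of $S$.

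Group the $v_j$ into parallel classes, with representatives $z_0,\dots,z_s$. On $S$ we have
$$\sum_cF_c(\langle x,z_c\rangle)=0,$$
where $F_c$ is Borel and takes values in the span of the $w_j$ of class $c$.

**Step 2: each $F_c$ is locally a polynomial.** Consider $c=0$. For $l\ge1$, choose $y_l\perp z_l$ with $\langle y_l,z_0\rangle=1$. Differencing along $h_1y_1,\dots,h_sy_s$ removes all other terms. Thus
$$\Delta_{h_1}\cdots\Delta_{h_s}F_0(\langle x,z_0\rangle)=0$$
whenever all the points $x+\sum_{l\in I}h_ly_l$, for $I\subseteq[s]$, lie in $S$.

Let $|h_l|\le\omega$. Let $x$ range over the cylinder centered at $u_i$, with axis $z_0$ and radius $\omega$, on which $|\langle x-u_i,z_0\rangle|\le\omega$. All the points above are within $O(\omega)$ of $u_i$. So the exceptional $x$ have measure $o(\omega^r)$ as $\omega\to0$, uniformly in $h$. Hence the iterated difference of $F_0$ vanishes on $\langle u_i,z_0\rangle+[-\omega,\omega]$ outside measure $o(\omega)$.

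Apply Lemma 2 to each coordinate, after rescaling. It shows that $F_0$ equals a polynomial within distance $4^{-s}\omega$ of $\langle u_i,z_0\rangle$, outside measure $o(\omega)$. For small $\omega$, the polynomials at scales $\omega$ and $\omega'\in[\omega/2,\omega]$ agree on a set of positive measure, so they coincide.

The same argument applies to every class. Thus each $F_c$ equals a polynomial $\Phi_c$ on a set of density one at $\langle u_i,z_c\rangle$. The values of $\Phi_c$ lie in the same span as those of $F_c$.

**Step 3: differentiation.** The polynomial $\sum_c\Phi_c(\langle x,z_c\rangle)$ vanishes on a set of positive measure, hence identically. Its derivative at $u_i$ gives
$$\sum_c\Phi_c'(\langle u_i,z_c\rangle)\otimes z_c=0,$$
which has the form (3).

Suppose that $j$ is alone in its class and $w_j\ne0$. Then $g_{ij}$ equals a polynomial on a set of density one at $M_{ij}$, and $d_j=g'_{ij}(M_{ij})$. Only countably many polynomials agree with $g_{ij}$ on a set of positive measure, since two such agreement sets meet in finitely many points. None of these polynomials is constant, because $g_{ij}$ is injective. Their critical points therefore form a countable set, which $M_{ij}$ avoids for almost every $U$. Hence $d_j\ne0$. ∎

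### A.2 Proof of Theorem 1

The assumption on $n_1$ gives $rt\le n_2$. Split the nodes into groups $J_1,\dots,J_r$ of size at least $t$, with $|J_r|=t$. Put $v_l=e_c$ for $l\in J_c$. The coherence of the column space of $V$ is $n_2/(rt)<\mu$.

For $j\notin J_r$, obtain $V^{(j)}$ by replacing $v_j$ with $v_j+\eta e_r$. For small $\eta>0$ the coherence stays below $\mu$, and the new row is parallel to no other.

The same construction with $n_1$ rows shows that the open set of full-rank $U$ with coherence below $\mu$ is nonempty. Draw $U$, independently of the scheme, from a density on matrices of small norm in this set. Then $M=UV^\top$ and $M^{(j)}=UV^{(j)\top}$ are neighbors in $\mathcal C$. All probabilities below are averaged over $U$.

Compute the $w_l$ from the server's output, and let
$$A_j=\big\{w_j\notin\operatorname{span}\{w_l:l\in J_r\}\big\}.$$

Suppose the scheme succeeds on $M^{(j)}$. Since $\bar r<n_1$, some ciphertext row lies in the span of the others. The last coordinate of (3) reads
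$$\eta d_jw_j+\sum_{l\in J_r}d_lw_l=0,$$
with $d_j\ne0$ unless $w_j=0$. So $A_j$ fails, and $\mathbb P_{M^{(j)}}(A_j)\le\beta$.

Suppose instead that the scheme succeeds on $M$. The $w_l$ span a space of dimension at least $n_2-\bar r$, so at least $n_2-\bar r-t$ of the events $A_j$ occur. Averaging the privacy inequality over $j\notin J_r$ gives
$$1-\frac{\bar r}{n_2-t}-\beta\le e^\epsilon\beta+\delta.$$

**Local keys.** Perturb $V$ so that no two rows are parallel. For every $j$, define $V^{(j)}$ by a small perturbation $v_j'$ of $v_j$ that is parallel to no row of $V$.

Fix $U$, and append to the view the numbers $g'_{il}(M_{il})$ for all $i$ and all $l\ne j$. By locality, their conditional law given the view does not involve node $j$'s upload, and it is the same for $M$ and $M^{(j)}$. So the enlarged view satisfies the same privacy inequality.

Let $i$ be the first row of the server's output that lies in the span of the others. Let $A_j$ be the event that this row exists, that $w_j\ne0$, and that
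$$\sum_{l\ne j}g'_{il}(M_{il})\,w_l\otimes v_l\in\mathbb R\,(w_j\otimes v_j).$$
On success for $M$, Lemma 1 gives $A_j$ whenever $w_j\ne0$. This holds for at least $n_2-\bar r$ indices. On success for $M^{(j)}$ with $w_j\ne0$, the sum is a nonzero multiple of $w_j\otimes v_j'$, so $A_j$ fails. Averaging over all $j$ finishes the proof. ∎

### A.3 Proof of Theorem 2

Condition on the set $J\cup\{j\}$ of $N=h+1$ nodes. The index $j$ is uniform in this set. Define $w_l\in\mathbb R^\kappa$ from the ciphertext restricted to these columns, so that $N-\kappa\le\bar r$. Put
$$\mathcal L_j=\big\{x\in\mathbb R^{n_1}:w_j\otimes x\in\operatorname{span}\{w_l\otimes M_l:l\ne j\}\big\}.$$
If $w_j=0$, this is the whole space. If $\kappa=0$, the claimed bound is trivial, so assume $\kappa\ge1$.

Almost surely no two rows of $V$ are parallel. Applying $I\otimes U$ to (3) gives $\sum_ld_lw_l\otimes M_l=0$, with $d_l\ne0$ whenever $w_l\ne0$. Hence $M_l\in\mathcal L_l$ for all $l$, and $S=\operatorname{span}_l\{w_l\otimes M_l\}$ has dimension at most $N-1$.

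Let $B=\{l:\dim\mathcal L_l\ge s\}$, and let $c$ be the rank of $\{w_l:l\in B\}$. Choose a basis of $\mathbb R^\kappa$ among the $w_l$, with $c$ members indexed by $B$. For $l$ in this basis, the subspaces $w_l\otimes\mathcal L_l\subseteq S$ form a direct sum. Therefore
$$sc+(\kappa-c)\le N-1,\qquad\text{so}\qquad c\le\frac{\bar r-1}{s-1}.$$
At least $\kappa-c$ indices lie outside $B$. Thus $|B|\le\bar r+c\le\frac s{s-1}\bar r$. ∎

## B Proofs for Section 5

### B.1 A Singular Value Bound

We use [14, Theorem 3.14 and Lemma 3.15] in the following form. Let $G$ be a centered Gaussian $N\times D$ matrix with $N\ge D$. Put $\varsigma^2=\max(\|\mathbb EG^\top G\|,\|\mathbb EGG^\top\|)$, and let $v^2$ be the operator norm of the covariance of the entries of $G$. For a universal constant $C$, with probability at least $1-e^{-x^2}$,
$$s_{\min}(G)\ge\lambda_{\min}(\mathbb EG^\top G)^{1/2}-\|\mathbb EGG^\top\|^{1/2}-C\big(\sqrt{v\varsigma}\,\log^{3/4}N+vx\big).\tag{5}$$

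**Lemma 3.** *Let $N\le n$, and let $v_1,\dots,v_N\in\mathbb R^r$ satisfy $\sum_lv_lv_l^\top=I$ and $\|v_l\|^2\le\lambda=O(1/n)$. Suppose $m'\lambda\le\tau+o(1)$ with $\tau<1$. Let $G$ have rows $q_l\otimes v_l$, with independent $q_l\sim\mathcal N(0,I_{m'})$. With probability at least $1-e^{-\sqrt n}$,*
$$s_{\min}(G)\ge1-\sqrt\tau-o(1).$$

*Proof.* Since $r\le N\lambda$, we have $m'r<N$ for large $n$. Also $\mathbb EG^\top G=I$, $\mathbb EGG^\top=\operatorname{diag}(m'\|v_l\|^2)$ and $v^2\le\lambda$. Take $x=n^{1/4}$ in (5). ∎

### B.2 Random Missing Entries

The next lemma says that the dimension count is asymptotically correct for random missing entries. We state it in the dual, tensor-code form of [15]. Its analogue for graph rigidity was conjectured in [16].

**Lemma 4.** *Let $m_1/n_1\to\gamma_1$ and $m_2/n_2\to\gamma_2$, with $\gamma_1,\gamma_2\in(0,1)$. Let $F\sim\mathbf{Ber}(\pi)$ with $\pi<\gamma_1\gamma_2$. With probability $1-o(1)$, for generic $P\in\mathbb R^{n_1\times m_1}$ and $Q\in\mathbb R^{n_2\times m_2}$, no nonzero $X$ supported on $F$ satisfies $P^\top XQ=0$.*

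*Proof.* **One group of rows.** Let $1\le\ell\le s$ and $2^s\le n^{1/4}$. Fix $\Lambda\in\mathbb R^{s\times\ell}$ in which any $\ell$ rows are independent. Let $E\subseteq[s]\times[n]$ be Bernoulli with density $\pi_0$. Call a column *heavy* if it contains more than $\ell$ elements of $E$, and *light* otherwise. Let $\theta_0$ be the probability of being heavy. Suppose that $\pi_0s/\ell+\theta_0$ is below $\gamma_2$ by a fixed margin.

We claim that, with probability at least $1-e^{-n^{1/4}}$ and for generic $Q$, every $X$ supported on $E$ with $\Lambda^\top XQ=0$ vanishes on the light columns.

For each light column $j$, extend its support to a uniformly random $\ell$-set $I_j\subseteq[s]$. By symmetry, for every $\ell$-set $I$ and every $i\in I$,
$$\mathbb P\big(I_j=I,\ (i,j)\in E\big)\le\frac{\pi_0s}{\ell\binom s\ell}.$$
By Hoeffding's inequality and a union bound, the following hold with the claimed probability:

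- each of these events occurs for at most $D=\big\lceil n\pi_0s/(\ell\binom s\ell)+n^{2/3}\big\rceil$ columns;
- at most $\theta_0n+n^{2/3}$ columns are heavy.

Build a special $Q$ as follows. Give each $I$ its own $D$ coordinates, and place the rows $q_j$ with $I_j=I$ in general position there. Give each heavy column its own coordinate. This uses $(\pi_0s/\ell+\theta_0+o(1))n\le m_2$ coordinates.

If $\Lambda^\top XQ=0$, then independence of the rows of $\Lambda$ in $I$ gives $\sum_{j:I_j=I}X_{ij}q_j=0$ for each $i\in I$. This sum has at most $D$ nonzero terms, so $X$ vanishes on the light columns. On heavy columns we get $\Lambda^\top X_j=0$ directly.

Thus $Z\mapsto ZQ$ is injective on $\{\Lambda^\top X:\operatorname{supp}X\subseteq E\}$. Injectivity persists for generic $Q$. Since $\Lambda^\top X=0$ forces the light columns to vanish, the claim follows.

**Two layers of groups.** Choose $\nu\in(\pi/\gamma_2,\gamma_1)$ and put $\eta=(\gamma_1-\nu)/2$. Let $\ell=\lceil\nu s\rceil$ and $\theta=\mathbb P(\mathrm{Bin}(s,\pi)>\ell)$. Since $\pi<\nu$, we can fix a constant $s>1/\eta$ so large that
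$$\pi/\nu+\theta<\gamma_2,\qquad\theta/\eta<\gamma_2,\qquad\theta^\eta\le2^{-13}.$$
Put $s'=\lfloor\frac14\log_2n\rfloor$ and $\ell'=\lceil\eta s'\rceil$.

Add fewer than $ss'$ dummy rows, sampled like the others, and arrange the row indices in $s'\times s$ arrays. The rows of these arrays are the first-layer groups, of size $s$. Their columns are the second-layer groups, of size $s'$. Give $P$ a block $\Lambda$ supported on each group, with $\ell$ or $\ell'$ columns respectively. This takes at most $(\nu+1/s+\eta+o(1))n_1\le m_1$ columns. Set the remaining columns to zero.

Let $X$ be supported on $F$ with $P^\top XQ=0$. By the claim for the first layer, $X$ is supported on the pairs $(i,j)$ such that $j$ is heavy for the first-layer group of $i$.

Within a second-layer group, these pairs form a Bernoulli set of density $\theta$. A column is heavy there with probability at most $2^{s'}\theta^{\eta s'}=O(n^{-3})$. So, with probability $1-o(1)$, no second-layer group has a heavy column. The claim for the second layer then gives $X=0$.

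Deleting the dummy rows gives one pair $(P,Q)$ with the required injectivity. Hence a generic pair has it. ∎

### B.3 Proof of Theorem 3

Put $\bar r=k+r$ and $F=\Omega^c$. Let $M=U\Sigma V^\top$ be a compact SVD.

**The ciphertext is generic.** Put $m_1=n_1-k$. Then $m_1/n_1\le m/n_2\le\gamma$. By Lemma 3, there are full-rank $P_1\in\mathbb R^{n_1\times m_1}$ and $Q_1\in\mathbb R^{n_2\times m}$ for which
$$a\mapsto P_1^\top\operatorname{diag}(a)U,\qquad b\mapsto Q_1^\top\operatorname{diag}(b)V$$
are both onto. Choose $a,b$ whose images have rank $r$. Choose $K,R$ of rank $k$ with $P_1^\top K=0$ and $RQ_1=0$.

Consider the differential of (2) at this point. Varying $K$ and $R$ gives the whole kernel of $X\mapsto P_1^\top XQ_1$, which has dimension $n_1n_2-m_1m$. Varying $a$ and $b$ gives $r(m_1+m-r)$ further dimensions. The total is $n_1n_2-(n_1-\bar r)(n_2-\bar r)$, the dimension of the irreducible variety of matrices of rank at most $\bar r$.

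So a polynomial that does not vanish on this variety pulls back to a nonzero polynomial in $(a,b,K,R)$. For almost every $R$, it is nonzero as a polynomial in $(a,b,K)$. This property depends only on the row space of $R$, which is uniformly distributed in our scheme. Hence $\overline M$ almost surely avoids any given proper algebraic subset. There are finitely many $\Omega$, so we may treat $\overline M$ as generic of rank $\bar r$.

**The tangent condition.** Apply Lemma 4 with dimensions $n_1-\bar r-1$ and $n_2-\bar r$. Here $\gamma_1\gamma_2=\varphi(1-\gamma)>1-p$. With probability $1-o(1)$, the left and right kernels of $\overline M$ therefore have bases $P$ and $W$ such that
$$\operatorname{supp}X\subseteq F,\quad P_0^\top XW=0\quad\Longrightarrow\quad X=0,\tag{6}$$
where $P_0$ is $P$ without its last column. In particular, $\Omega^\perp\cap\overline T=\{0\}$.

**Uniqueness.** We adapt Connelly's argument [17]; see also [18]. Let $\mathcal V$ be the Zariski closure of $\{\mathcal P_\Omega(X):\operatorname{rank}X\le\bar r\}$. By generic smoothness, its tangent space at $\mathcal P_\Omega(\overline M)$ is $\mathcal P_\Omega(\overline T)$.

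Let $Y$ solve (1). For any $H$, the curve $\mathcal P_\Omega((I+xH)Y)$ lies in $\mathcal V$, so $\mathcal P_\Omega(HY)\in\mathcal P_\Omega(\overline T)$. Hence $P^\top HYW=P^\top XW$ for some $X$ supported on $F$.

Take $H=ye_i^\top$, where $P^\top y$ is the last standard basis vector. Then $P_0^\top XW=0$, so $X=0$ by (6), and therefore $e_i^\top YW=0$. As $i$ is arbitrary, $YW=0$. Applying (6) to $Y-\overline M$ gives $Y=\overline M$.

**The decoder.** Let $\mathcal W=\ker\overline M$. Comparing dimensions shows that
$$\mathcal W=\{w\in\operatorname{col}Q:V^\top\operatorname{diag}(b)w=0\}.$$
For a set $I$ of $r$ rows, let $F_I$ be the set of columns with a missing entry in $I$. Let $\mathcal N_I$ be the set of vectors in $\operatorname{col}Q$ that vanish on $F_I$. Since $r(1-p)<r\gamma^2<\gamma$, there is $c<1$ such that, with probability $1-o(1)$, all $I$ satisfy $|F_I|\le c(m-r)$.

The server can evaluate $w\mapsto\overline M_Iw$ on $\mathcal N_I$, where it equals $\operatorname{diag}(a_I)U_I\Sigma V^\top\operatorname{diag}(b)w$. By genericity, $\mathcal W\cap\mathcal N_I$ has codimension $r$ in $\mathcal N_I$. So this map has rank $r$ exactly when $U_I$ is invertible, and its kernel is then $\mathcal W\cap\mathcal N_I$. The server sums these kernels over all such $I$. The sum is $\mathcal W$ exactly when
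$$\bigcap_I\operatorname{span}\{w_j:j\in F_I\}=\{0\}.\tag{7}$$

Fix a subspace $A\subseteq\mathbb R^{m-r}$. Given its size, $F_I$ can be drawn by choosing $m-r$ random columns, whose $w_j$ form a basis, and then taking a random subset. In this basis, $A$ projects injectively onto some $\dim A$ coordinates. Each of them belongs to $F_I$ with probability at most $c$. Hence
$$\mathbb E\dim\big(A\cap\operatorname{span}\{w_j:j\in F_I\}\big)\le c\dim A.$$

Deleting fewer than $n_1/(\mu r)$ rows of $U$ leaves its rank equal to $r$. So the number of disjoint sets $I$ with $U_I$ invertible is linear in $n$. Their sets $F_I$ are independent, and (7) holds with probability $1-o(1)$.

Finally, each row has at most $m-r$ missing entries, and any $m-r$ of the $w_j$ are independent. The equations $\overline MW=0$ therefore determine the missing entries. ∎

### B.4 Proof of Theorem 4

Give the server $Q$, $a$ and all of $\overline M$. Knowing $\overline M$ is equivalent to knowing
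$$\overline MR^\top=K+\operatorname{diag}(a)M\operatorname{diag}(b)R^\top,\qquad\overline MQ=\operatorname{diag}(a)M\operatorname{diag}(b)Q.$$
Replacing the first block by $K$ changes the joint law, in total variation, by at most
$$\frac{\mathbb E\|\operatorname{diag}(a)M\operatorname{diag}(b)\|_F}{2\sigma}\le\frac{L\sqrt n}{2\sigma}\le\frac{\delta}{8e^\epsilon}.$$
Doing so for both neighbors costs at most $\delta/4$ in the privacy inequality.

Let $M$ and $M'$ differ in column $j$. The other columns have rank $r$. So we can write $M_l=Uv_l$ for all $l$ and $M_j'=Uv_j'$, with $\sum_{l\ne j}v_lv_l^\top=I$.

Put $\lambda_0=\mu r/n$. Incoherence says that $v_l^\top(I+v_jv_j^\top)^{-1}v_l\le\lambda_0$ for every $l$. Taking $l=j$ gives $\|v_j\|^2\le\lambda:=\lambda_0/(1-\lambda_0)$. Then $\|v_l\|^2\le\lambda_0(1+\lambda)=\lambda$ for all $l$. Likewise, $\|v_j'\|^2\le\lambda$.

For both neighbors, the second block is the same function of $a$ and
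$$z=\sum_lb_l\,q_l\otimes v_l,$$
with $v_j'$ in place of $v_j$ for $M'$. Given $Q$, the two laws of $z$ are $\mathcal N(0,\Gamma+xx^\top)$ and $\mathcal N(0,\Gamma+x'x'^\top)$. Here $x=q_j\otimes v_j$, $x'=q_j\otimes v_j'$, and $\Gamma=\sum_{l\ne j}(q_l\otimes v_l)(q_l\otimes v_l)^\top$.

Use Lemma 3 for $\Gamma$ and Gaussian concentration for $\|q_j\|$. Outside a set of $Q$ of probability $2e^{-\sqrt n}\le\delta/4$, the vectors $y=\Gamma^{-1/2}x$ and $y'=\Gamma^{-1/2}x'$ satisfy
$$\|y\|^2,\ \|y'\|^2\le\kappa:=\frac{2\tau}{(1-\sqrt\tau)^2}.$$
At $\zeta=\Gamma^{-1/2}z$, the privacy loss is
$$\frac12\ln\frac{1+\|y'\|^2}{1+\|y\|^2}+\frac{\langle y,\zeta\rangle^2}{2(1+\|y\|^2)}-\frac{\langle y',\zeta\rangle^2}{2(1+\|y'\|^2)}.$$
Under $M$, the variable $\langle y,\zeta\rangle$ has variance $\|y\|^2(1+\|y\|^2)$. So the loss is at most $\frac\kappa2(1+\xi^2)$, where $\xi$ is standard normal. Except with probability $\delta/2$, we have $\xi^2\le2\ln(2/\delta)$, and the loss is then at most $\kappa\ln(4/\delta)=\epsilon$. The three error terms sum to $\delta$. ∎

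### B.5 Proof of Corollary 1

For rank $\rho n_2$, Theorem 1 gives $\delta\ge1-\rho/\rho^*-o(1)$. For local keys it gives $\delta\ge1-\rho-o(1)$. This proves the negative statements about rank.

Suppose a scheme is homomorphic at rate $p<1$. The tangent condition gives
$$|\Omega^c|\le(n_1-\operatorname{rank}\overline M)(n_2-\operatorname{rank}\overline M).$$
Choose $\rho'<\alpha$ with $\varphi(\rho')<1-p$. Then $\operatorname{rank}\overline M\le\rho'n_2$ with probability $1-o(1)$, and the server finds $\overline M$ as the unique completion of least rank. So the scheme has rank $\rho'n_2$. If $p<p^*$, we can also choose $\rho'<\rho^*$. The negative statements about $p$ follow from those about rank.

Conversely, if $\rho^*<\rho<\alpha$, choose $\gamma\in(1-\rho,1/(\mu r))$ and a sampling rate close enough to one. If $p^*<p<1$, choose $\gamma$ so close to $1/(\mu r)$ that $1-p<\varphi(1-\gamma)$. In both cases, Theorems 3 and 4 give the required schemes. ∎
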